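# Warm Starting Steiner Minimal Trees: An Inverse-Polynomial Radius for Randomly Perturbed Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a prescribed topology, the Euclidean Steiner tree problem is a second-order cone program, and Newton's method can re-optimize it when the terminals move. We show that for randomly perturbed terminals the same iteration re-optimizes the full, NP-hard problem. Take any $n$ points of diameter at most 1 in $\mathbb R^d$ and add Gaussian noise of standard deviation $\sigma\le1$. Let $\rho=(\eta\sigma/(nd))^C$, where $C$ is an absolute constant. With probability at least $1-\eta$, the following holds for every further displacement of at most $\rho$ per terminal. The Steiner minimal tree is unique and keeps its topology. Every other tree that is optimal for some topology is longer by more than $\rho$. Newton's iterates, started at the old minimal tree, converge Q-quadratically to the new one, at $O(nd^3)$ arithmetic operations per step.

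**Key words.** Steiner minimal tree, second-order cone, warm start, Newton's method, smoothed analysis, isolation

## 1 Introduction and Notations

### 1.1 Motivation

This paper asks how far the terminals of a Steiner minimal tree (SMT) can move before a Newton warm start stops returning the global optimum.

When the topology is known, the shortest tree solves a second-order cone program (SOCP) [19]. Xia [18] used this problem both to motivate and to test a Newton method for perturbed SOCPs. In those tests a tree on ten terminals was re-optimized in two to four iterations. Later warm starting methods for cone programs include [4, 10], and the adaptation of Steiner networks is also considered in [14].

Two things are missing from this approach. The radius of convergence in [18] depends on the instance and is not estimated. More seriously, the SOCP does not tell whether the old topology is still the best one. Finding the best topology is NP-hard [7], and the standard exact method in $\mathbb R^d$ searches through superexponentially many candidates [15]. A gap between the best tree and its competitors would give stability [5, Lemma 3], but one needs a lower bound on that gap.

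The known results on this point are qualitative. In the plane, the SMT is unique on an open dense set of configurations [9], and the exceptional set has dimension at most $2n-1$ [2]. In [6] it is noted that even measure zero was not known in $\mathbb R^d$. Such statements give no radius, and a union bound over the topologies could give only an exponentially small one. The isolation lemmas of [3, 11] avoid a union bound, but they use objectives that are linear in the random data, with gradients that differ from one solution to another. Here the lengths are nonlinear, and it is not clear that different trees have different gradients.

We prove that the radius and the gap are both inverse-polynomial with high probability, in every dimension, in the smoothed model of [16] (Theorem 2 and Corollary 1). Only the old terminals are random. The later displacement is arbitrary within the radius and may depend on them. To our knowledge, no such bound was known even in the plane.

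The main step is deterministic (Theorem 1). For separated terminals, two nearly minimal trees in equilibrium that exert nearly the same forces on the terminals are nearly the same tree. Exact planar statements of this kind are in [9, 12]. Our proof recombines the two trees into two networks of smaller total length. The recombination comes from a parity argument of Chevalley–Warning type, in the spirit of [17], and uses the known encoding of hypertrees in an exterior algebra (see [1]).

The paper has five parts. In §2 we give the Newton system and an explicit radius for a fixed topology. In §3 we show that the forces determine the tree. The probabilistic result is proved in §4. Its consequences and limits are collected in §5.

### 1.2 Notations

Throughout, $n,d\ge2$ and $N=nd$. A configuration of terminals is $a=(a_1;\dots;a_n)\in\mathbb R^N$. The norm $\|\cdot\|$ is Euclidean, and $\|a\|_\infty=\max_i\|a_i\|$. The coordinate vectors of $\mathbb R^N$ are $\mathbf e_k$. For a unit vector $u$, the number $\|u\wedge x\|$ is the distance from $x$ to the line $\mathbb Ru$. The letters $C,C_0,C_1,\dots$ denote absolute constants. For $0<s\le1$ we put

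$$\Omega_s=\{a:\ s\le\|a_i-a_j\|\le2\ \text{ for all } i\ne j\}.$$

A *network* for $a$ is a finite connected graph drawn in $\mathbb R^d$ with straight edges, having the terminals among its vertices. Edges may cross or overlap without being joined. The length $|T|$ is the sum of the edge lengths, and $f(a)$ is the least length of a network. Clearly

$$|f(a)-f(a')|\le\sum_i\|a_i-a_i'\|.\tag{1}$$

A network is *$\Delta$-minimal* if its length is at most $f(a)+\Delta$.

Directions are unit vectors. A *balanced tree* is a network that is a tree with edges of positive length, in which every non-terminal vertex (*Steiner point*) has degree at least 3 and the directions leaving it sum to zero. Its *topology* is the abstract tree with labelled terminals. A balanced tree has fewer than $2n$ vertices and lies in the convex hull of the terminals.

For distinct terminals, an optimal solution of the SOCP of any tree topology reduces to a balanced tree: contract the edges of length zero and erase the Steiner points of degree 2. An SMT is a balanced tree of length $f(a)$. It exists, its edges meet at angles of at least $120^\circ$, and its Steiner points have degree 3 [8].

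The *force* $g_i$ of a balanced tree at $a_i$ is minus the sum of the directions leaving $a_i$. We write $g=(g_1;\dots;g_n)$ and note that $\sum_i\|g_i\|\le4n$. Summing over the vertices of a connected part $X$ of the tree gives

$$\sum(\text{directions leaving }X)=-\sum_{a_i\in X}g_i.\tag{2}$$

Let $x$ lie on an edge, let $S$ index the terminals on one side of that edge, and let $u$ be its direction toward that side. The same summation, for forces and for moments, gives

$$u=\sum_{i\in S}g_i,\qquad x\wedge u=\sum_{i\in S}a_i\wedge g_i.\tag{3}$$

## 2 The System

Fix a topology and orient its edges. Let $x_v$ be the position of the vertex $v$, which is prescribed when $v$ is a terminal. As in [18], we write the cone variable of an edge as a scalar times a ray, $\lambda_e(1;u_e)$. When all edges have positive length, the optimality conditions are

$$x_{v'}-x_v-\lambda_eu_e=0\qquad(e=(v,v')),\tag{4a}$$

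$$u_e^Tu_e-1=0\qquad(\text{each edge }e),\tag{4b}$$

$$\sum_{e\text{ into }v}u_e-\sum_{e\text{ out of }v}u_e=0\qquad(\text{each Steiner point }v).\tag{4c}$$

This is a square system in $w=(x;\lambda;u)$. Its solutions with $\lambda>0$ are the balanced trees of the given topology.

**Lemma 1** *There is $C_0$ with the following property. Let $w^{\rm old}$ be an SMT for a configuration $a$ of diameter at most 2, with all edges of length at least $\ell\in(0,1]$. Put $\kappa=C_0n^2/\ell^2$, and let $\|a'-a\|_\infty\le\kappa^{-3}$. Then $a'$ has exactly one balanced tree $w^{\rm new}$ of the same topology, and $\|w^{\rm new}-w^{\rm old}\|\le\kappa^2\|a'-a\|_\infty$. Newton's iterates for (4) with terminals $a'$, started at $w^0=w^{\rm old}$, satisfy*

$$\|w^{k+1}-w^{\rm new}\|\le4\kappa\|w^k-w^{\rm new}\|^2,\qquad\|w^k-w^{\rm new}\|\le2^{-2^k}.$$

*Each step takes $O(nd^3)$ arithmetic operations.*

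**Proof:** Let $q$ be a displacement of the Steiner points, extended by zero to the terminals. Put $(Dq)_e=q_{v'}-q_v$, so that $\|D\|\le3$. Let $P_e$ be the orthogonal projector onto $u_e^\perp$. A linear system with the Jacobian $J$ at $w^{\rm old}$ reads

$$(Dq)_e-\mu_eu_e-\lambda_ey_e=r_e,\qquad 2u_e^Ty_e=t_e,\qquad D^Ty=b.$$

The first two equations give

$$y_e=\frac{P_e((Dq)_e-r_e)}{\lambda_e}+\frac{t_eu_e}2,\qquad \mu_e=u_e^T((Dq)_e-r_e)-\frac{\lambda_et_e}2.$$

What remains is a system in $q$ with matrix $H=D^T\operatorname{Diag}(P_e/\lambda_e)D$.

Take a Steiner point $v$ and an edge $e$ at $v$. Sum $u_{e'}\wedge(Dq)_{e'}$ over the edges $e'$ reached from $v$ through $e$ without passing a terminal. By (4c), the sum telescopes to $\pm u_e\wedge q_v$. Hence

$$\|P_eq_v\|\le\sum_{e'}\|P_{e'}(Dq)_{e'}\|.$$

The three edges at $v$ make angles of $120^\circ$, so $\sum_{e\ni v}\|P_eq_v\|^2\ge\frac32\|q_v\|^2$. Since $\lambda_e\le2$, the Cauchy–Schwarz inequality gives $\|q\|^2\le8n^2q^THq$. Therefore $\|J^{-1}\|\le\kappa$ for large $C_0$.

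The Jacobian does not depend on the terminals and is 4-Lipschitz in $w$. The residual of $w^{\rm old}$ in the new system is at most $\xi=3\sqrt n\,\|a'-a\|_\infty$. The Newton–Kantorovich theorem [13] gives a zero within $2\kappa\xi$ of $w^{\rm old}$ whenever $4\kappa^2\xi\le\frac12$. For large $C_0$ we thus get a zero with

$$\|w^{\rm new}-w^{\rm old}\|\le\kappa^2\|a'-a\|_\infty/16\le1/(16\kappa).$$

In the ball of radius $1/(8\kappa)$ about $w^{\rm old}$ we have $\lambda>0$, and the inverse Jacobian has norm at most $2\kappa$. Taylor's formula now gives the quadratic estimate. By induction the iterates stay in the ball and obey the second estimate.

The same elimination works throughout the ball and produces a positive definite $H$. Its block pattern is a forest, so it is factored without fill-in in $O(nd^3)$ operations. At $w^{\rm new}$, the matrix $H$ is the Hessian of the convex length function. That function therefore has no other stationary point. ■

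## 3 Nearly Minimal Trees

This section proves the following deterministic result.

**Theorem 1** *There are $C_2,C_3$ with the following property. Let $a,a'\in\Omega_s$ and $0<\varepsilon\le sn^{-C_2}$. Let $T,T'$ be $\varepsilon$-minimal balanced trees for $a,a'$, with forces $g,g'$. Assume*

$$\|a-a'\|_\infty\le\varepsilon,\qquad\|g-g'\|_\infty\le\varepsilon.$$

*Then $T$ and $T'$ have the same topology after some edges of length at most $C_3n\varepsilon$ are contracted in each. Corresponding vertices are within $C_3n\varepsilon$ of each other.*

The proof needs two geometric lemmas and a combinatorial one.

### 3.1 Preliminary

**Lemma 2** *Let a network contain two segments of length $L$, each inside an edge, that share no interior point of the graph. Suppose their starting points are at distance at most $r$, and their directions satisfy $u^Tu'\ge-\frac12+t$ with $t>0$. Then the two segments can be replaced so that the network becomes shorter by at least $t^2L/9-2r$.*

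**Proof:** Translate the second segment to start where the first does, and join its ends to their former positions. This costs at most $2r$. Let $m=\|u+u'\|\ge\sqrt{1+2t}\ge1+2t/3$, where we used $t\le\frac32$. Join the three ends to the point at distance $\tau L$ along the bisector. From $\|z\|\le(1+\|z\|^2)/2$, the new length is at most $L(2-\tau(m-1)+\tau^2)$. Take $\tau=(m-1)/2$. ■

Put $Q=10^6$. With $t=0.01$, Lemma 2 has this consequence.

**(A)** *Suppose segments of length $Qr>0$, as in Lemma 2, lie in an $r$-minimal network and start in one ball of radius $r$. Then their directions have pairwise inner products below $-0.49$. So there are at most three of them. If there are three, their directions have a sum of norm less than $\frac14$.*

We also use a second fact.

**(B)** *In a $\Delta$-minimal tree, the path between two points $x,y$ follows each edge for a length of at most $\|x-y\|+\Delta$.*

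Otherwise one could delete that part of the edge and insert the segment $xy$.

Call a vertex *branching* if it is a Steiner point, or a terminal with two leaving directions whose inner product is at least $-0.51$.

**Lemma 3** *There is $C_1$ such that $R=sn^{-C_1}$ satisfies $10QR\le s$, and every $R$-minimal balanced tree for $a\in\Omega_s$ has these properties.*

*(i) Each edge joining two branching vertices is longer than $4QR$.*

*(ii) Each ball of radius $R$ contains at most two vertices.*

**Proof:** (i) Suppose such an edge has length at most $r_0=4QR$. Let $X_0$ consist of its ends, and put $r_j=(Q+1)^jr_0$. Form $X_{j+1}$ from $X_j$ by adding the far ends of all leaving edges shorter than $Qr_j$. Then $X_j$ is connected and lies in a ball of radius $r_j$.

While $2r_j<s$, the set $X_j$ contains at most one terminal. If it has none, at least $|X_j|+2$ edges leave it. If it has one, of degree $k$, at least $|X_j|-1+k$ edges leave it. By (A), at most three leaving edges have length $Qr_j$ or more. Therefore

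$$|X_{j+1}|-3\ge2(|X_j|-3).$$

Moreover, $X_{j+1}\ne X_j$. Otherwise at most three edges leave $X_j$, so it contains a terminal $a_i$. Since both vertices of $X_0$ are branching, exactly three edges leave, and there are two cases. Either $|X_j|=3$ and $k=1$, so that $\|g_i\|=1$. Or $|X_j|=2$ and $k=2$, so that $a_i$ is branching and $\|g_i\|^2\ge0.98$. Both cases contradict (2) and (A).

Thus $|X_2|\ge4$ and $|X_{j+2}|\ge3+2^j$. For $j=\lceil\log_22n\rceil$ this exceeds the number of vertices. A large $C_1$ ensures $2r_{j+2}<s$, which gives a contradiction.

(ii) By (B), the subtree spanned by the vertices in the ball has edges of length at most $3R$. By (i), no two of its Steiner points are adjacent. It then contains at most one terminal, since $6R<s$. If it has three or more vertices, it is a star with a terminal at the center and at least two Steiner points. Each of these has two further edges, which lead to Steiner points or to other terminals and so are longer than $3QR$. These four edges contradict (A) with $r=3R$. ■

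### 3.2 Exchange

Let $Y$ be a set with $k\ge2$ elements. A family of subsets of $Y$, each of size at least 2, is a *spanning hypertree* if its incidence graph with $Y$ is a tree. Consider a family $\mathcal E$ that is the disjoint union of two spanning hypertrees, with repeated sets counted separately. A coloring $\chi\in\mathbb F_2^{\mathcal E}$ is *good* if both color classes are spanning hypertrees.

**Lemma 4** *Every affine subspace of $\mathbb F_2^{\mathcal E}$ of dimension at least $k$ contains an even number of good colorings.*

**Proof:** Let $V\subset\mathbb F_2^Y$ consist of the vectors with coordinate sum zero, so that $\dim V=k-1$. For $e=\{y_0,\dots,y_m\}\in\mathcal E$ put

$$\omega_e=(y_0+y_1)\wedge\dots\wedge(y_0+y_m)\in\Lambda V.$$

A subfamily is a spanning hypertree exactly when the product of its $\omega_e$ is nonzero and has degree $k-1$.

Embed $V$ in $V\oplus V$ by $\iota_0v=(v,0)$ and $\iota_1v=(v,v)$. The two images are complementary. In the commutative algebra $\Lambda(V\oplus V)$, the product $\prod_e\iota_{\chi_e}\omega_e$ has the top degree $2(k-1)$. It is nonzero exactly when $\chi$ is good. Now

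$$\iota_{\chi_e}\omega_e=\iota_0\omega_e+\chi_e(\iota_0\omega_e+\iota_1\omega_e).$$

The bracket lies in the ideal generated by $0\oplus V$, and the $k$th power of that ideal is zero. So the indicator of the good colorings is a polynomial of degree at most $k-1$ over $\mathbb F_2$. Such a polynomial sums to zero over every affine subspace of dimension at least $k$. ■

### 3.3 Forces Determine the Tree

We can now prove Theorem 1.

**Proof:** Put $\delta=20n\varepsilon$ and $C_3=20(20Q)^3$. Choose $C_2$ so large that $(20Q)^7\delta\le R$. In particular,

$$C_3n\varepsilon\le R,\qquad n\varepsilon\le\tfrac1{20}.\tag{5}$$

**Step 1: sites.** For a closed ball $B$ of radius $r_B$, let $tB$ be the concentric ball of radius $tr_B$. Start with a ball of radius $\delta$ about each vertex of $T$ and of $T'$. Whenever $4QB$ meets $4QB'$ for two of the balls, with $r_B\ge r_{B'}$, replace both by $20QB$.

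A ball $B$ formed from $m$ initial balls has radius at most $(20Q)^{m-1}\delta$, and its $m$ vertices lie in $\frac12B$. The first ball with $m>4$ would have $m\le8$ and radius at most $R$, against Lemma 3(ii). So the process ends with balls, called *sites*, such that

- $\delta\le r_B\le C_3n\varepsilon$;
- the balls $4QB$ are disjoint;
- every vertex lies in some $\frac12B$, and every site contains a vertex.

Let $x,y$ be points of $T$ in $2B$. By (B), the path between them advances by at most $5r_B$ along each edge. By induction, all its vertices lie in $\frac12B$. This gives the following, and the same holds for $T'$.

**(C)** *The part of $T$ in a site $B$ is connected or empty. If $B$ contains a vertex of $T$, then every edge of $T$ that meets $2B$ has an end in $\frac12B$.*

An *arm* at $B$ is a part of an edge that leaves $B$. It continues straight for more than $Qr_B$. By (A), each tree has at most three arms at a site.

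A site is *shared* if both trees meet it. The terminals $a_i$ and $a_i'$ lie in one shared site, which contains no other terminal. In each tree, contract the part inside each shared site to a node. This gives trees $\bar T,\bar T'$ whose remaining nodes are Steiner points. All their leaves are shared sites.

**Step 2: peeling.** We remove sites that are leaves of both trees, one at a time. Each remaining shared site $B$ carries the set $S_B$ of indices of the terminals that lie in $B$ or in sites peeled into $B$.

Suppose $B$ has exactly one remaining arm in each tree, with directions $u,u'$. Both arms separate $S_B$ from the other terminals. Put the origin at $a_1$. For points $x,x'$ on the two arms, (3) gives

$$\|u-u'\|\le n\varepsilon,\qquad\|x\wedge u-x'\wedge u'\|\le6n\varepsilon.$$

Since $\|x\|,\|x'\|\le3$, each point of either arm is within $9n\varepsilon$ of the line of the other. Parametrize both lines by the inner product with $u$. Then each point of either arm is within $10n\varepsilon=\delta/2$ of the point of the other line with the same parameter.

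Let $B_1$ be the first site after $B$ that either arm reaches as the parameter increases. The other arm has not yet ended, so at that parameter it is in $2B_1$. The site $B_1$ contains a vertex of one of the trees. By (C), the arm of that tree ends in $\frac12B_1$. Hence the line of the other tree's arm also meets $B_1$. So does that arm itself, because $2B_1\setminus B_1$ contains no vertex.

Thus $B_1$ is shared, and it is the neighbor of $B$ in both trees. Remove $B$ and its two arms, and add $S_B$ to $S_{B_1}$.

Suppose the peeling continues until one site is left. Then $\bar T$ and $\bar T'$ are the same tree, and all sites are shared. A site without a terminal contains a Steiner point of one tree. It therefore has three arms in both, and contains a vertex of both. By (C), $\bar T$ and $\bar T'$ arise by contracting the edges inside the sites. This is the conclusion of the theorem.

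It remains to rule out that the peeling stops at a set $Y$ of $k\ge2$ shared sites. From here on, "arm" means a remaining arm. Each $B\in Y$ has at least one arm of each tree, and at least three arms in all. By (2), the sum of the directions of the arms of $T$ at $B$ is within $n\varepsilon$ of the corresponding sum for $T'$.

**Step 3: a second decomposition.** Cut the two remaining trees at the sites of $Y$. Regard each piece as the set of sites at which it has an arm. The pieces of each tree form a spanning hypertree on $Y$. Let $\mathcal E$ be the family of all pieces and $A$ the total number of arms. Since $\sum_{e\in\mathcal E}(|e|-1)=2(k-1)$, we have $|\mathcal E|=A-2k+2$.

At each site, choose a tree with at least two arms there, and divide these arms into two nonempty groups. The arms of the other tree form a third group. Require pieces with arms in the same group to have the same color. This imposes $A-3k$ linear equations.

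The original coloring, which gives one color to each tree, satisfies these equations and is good. Also require one chosen piece to keep its original color. The resulting affine space has dimension at least

$$(A-2k+2)-(A-3k)-1=k+1.$$

By Lemma 4, it contains a second good coloring.

Call a site *pure* if its first two groups have the same color in this coloring, and *mixed* otherwise. At a pure site the third group has the other color, because both classes span $Y$. If all sites were pure, each tree would be monochromatic by connectedness, and the coloring would be the original one. So some site is mixed.

**Step 4: shortening.** The *core* of a tree at $B\in Y$ is its part in $B$ together with all that was peeled into $B$. We form two networks $W_0,W_1$ from the two color classes. At a pure site, each core goes with the arms of its own tree. At a mixed site, give one core to each network, and join each arm to the core of its network. This costs at most $12r_B$.

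Each $W_j$ is connected and contains $a_i$ or $a_i'$ for every $i$. Any such network has length at least $f(a)-n\varepsilon$.

At a mixed site, the third group has the same color as one of the other two. Let $u$ be the direction of an arm in that other group. Let $z$ be the sum of the directions of all arms of its tree at this site. If that tree has two arms, then $u^Tz\ge0$. If it has three, then $\|z\|<\frac14$ by (A).

The directions in the third group sum to within $n\varepsilon$ of $z$. So one of them has inner product at least $-0.3$ with $u$. These two arms belong to the same network. Lemma 2, with $L=Qr_B$ and $t=0.2$, shortens it by more than $13r_B$. The segments used at different sites are disjoint, so we can do this at all mixed sites.

The net saving is at least $\delta$. Therefore

$$2f(a)-2n\varepsilon\le|T|+|T'|-\delta\le2f(a)+n\varepsilon+2\varepsilon-\delta.$$

This is impossible, since $\delta=20n\varepsilon$. ■

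## 4 Perturbation

Let $a$ be random, with a density $p$ on $\mathbb R^N$. We assume that for some $\phi\ge1$,

$$\int|p(x+t\mathbf e_k)-p(x)|\,dx\le\phi|t|\qquad(t\in\mathbb R,\ k=1,\dots,N).\tag{6}$$

Gaussian noise of standard deviation $\sigma\le1$ satisfies (6) with $\phi=1/\sigma$. Independent terminals, uniform in coordinate cubes of side $\sigma\le1$, satisfy it with $\phi=2/\sigma$. Condition (6) does not require independence.

**Theorem 2** *There is $C$ with the following property. Assume (6), let $0<\eta<1$, and put $\rho=(\eta/(nd\phi))^C$. With probability at least $1-\eta-\Pr(\operatorname{diam}a>1)$, the configuration $a$ has a unique SMT $T$, and every $a'$ with $\|a'-a\|_\infty\le\rho$ satisfies the following.*

*(i) It has exactly one $\rho$-minimal balanced tree $T'$. This tree is its SMT and has the topology of $T$.*

*(ii) Corresponding Steiner points of $T$ and $T'$ are within $\rho^{-2/3}\|a'-a\|_\infty$.*

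*(iii) Newton's iterates for (4), started at $T$, converge Q-quadratically to $T'$. The error after $k$ steps is at most $2^{-2^k}$, and each step takes $O(nd^3)$ arithmetic operations.*

Three lemmas precede the proof. The first two show that the forces are usually almost constant near $a$. The third shows that $T$ is usually far from degenerate. We set

$$s=\frac{\eta}{2n^2\phi},\qquad K=\frac{4n}s,\qquad M=\frac{N(\phi+1/s+2K)}\eta,\qquad\varepsilon(t)=2\sqrt d\,(M+3n)\,t,$$

and take $R$ from Lemma 3. A number $t>0$ is *admissible* if $\varepsilon(t)\le sn^{-C_2}$. Then (5) holds for $\varepsilon(t)$, and $t^2\le\varepsilon(t)\le s/2$.

Let $\Omega'$ be the set of configurations with all distances in $[2s,1]$. Apply (6) to half-spaces. It shows that the difference of the first coordinates of two terminals falls in an interval of length $4s$ with probability at most $4s\phi$. Hence

$$\Pr(a\notin\Omega')\le\eta+\Pr(\operatorname{diam}a>1).\tag{7}$$

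**Lemma 5** *If $T$ is a balanced tree for $a\in\Omega_s$ with forces $g$, then for all $h\in\mathbb R^N$,*

$$f(a+h)\le|T|+g^Th+K\|h\|^2.$$

**Proof:** Move each point $x$ of $T$ by $\sum_i\max(0,1-2\|x-a_i\|/s)\,h_i$. Along an edge of direction $u$, let $\zeta$ be the derivative of this displacement. The image has speed $\|u+\zeta\|\le1+u^T\zeta+\|\zeta\|^2/2$.

The middle term integrates over $T$ to $g^Th$, because the Steiner points are balanced. The open balls of radius $s/2$ about the terminals are disjoint. In the $i$th ball, $\|\zeta\|\le2\|h_i\|/s$ and $T$ has length at most $2ns$. So the last term contributes at most $K\|h\|^2$. Straightening the images of the edges gives a network for $a+h$. ■

Define

$$\Gamma_t(a)=\sum_{k=1}^N\big(2f(a)-f(a+t\mathbf e_k)-f(a-t\mathbf e_k)+2Kt^2\big).$$

By Lemma 5, each term is nonnegative on $\Omega_s$. Call $a$ *$t$-regular* if $a\in\Omega'$ and $\Gamma_t(a)\le Mt^2$.

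**Lemma 6** *Let $t$ be admissible.*

*(i) The probability that $a$ lies in $\Omega'$ and is not $t$-regular is at most $\eta$.*

*(ii) Let $a$ be $t$-regular, and let $g$ be the forces of an SMT for $a$. If $\|a'-a\|_\infty\le t^2$, then $a'\in\Omega_s$, and the forces $g'$ of every $t^2$-minimal balanced tree for $a'$ satisfy $\|g'-g\|_\infty\le\varepsilon(t)/2$.*

**Proof:** (i) Let

$$\psi(a)=\max\Big(0,\ \min\big(1,\ \min_{i\ne j}\|a_i-a_j\|/s-1,\ 2-\operatorname{diam}a\big)\Big).$$

This function equals 1 on $\Omega'$, vanishes outside $\Omega_s$, and is $(1/s)$-Lipschitz in each coordinate. So $\psi p$ satisfies (6) with $\phi+1/s$ in place of $\phi$.

By (1), the function $F(x)=f(x)-f(x-t\mathbf e_k)$ has absolute value at most $t$. A change of variable gives

$$\int\big(F(x)-F(x+t\mathbf e_k)\big)\,\psi p\,dx=\int F(x)\big((\psi p)(x)-(\psi p)(x-t\mathbf e_k)\big)\,dx\le(\phi+1/s)t^2.$$

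Hence $\mathbb E[\psi\Gamma_t]\le\eta Mt^2$, and Markov's inequality applies.

(ii) The first claim follows from $t^2\le s/2$. Regularity and Lemma 5 at $a$ give

$$f(a\pm t\mathbf e_k)\ge f(a)\pm t\,g^T\mathbf e_k+(K-M)t^2.$$

Lemma 5 at $a'$ and (1) give

$$f(a\pm t\mathbf e_k)\le f(a)\pm t\,g'^T\mathbf e_k+(K+2n+1)t^2.$$

So each coordinate of $g-g'$ is at most $(M+3n)t$ in absolute value. ■

Call an SMT *$\ell$-degenerate* if it has an edge of length at most $\ell$, or a terminal with two leaving directions whose inner product is at least $-\frac12-\ell$.

**Lemma 7** *Let $t$ be admissible and $0<\ell\le R$. Consider a coordinate cube in $\mathbb R^N$ of side $\beta=t^2/\sqrt d$ that contains a $t$-regular point. The configurations having an $\ell$-degenerate SMT fill at most a fraction*

$$\frac{3000\,n^3N}{\beta}\sqrt{\frac\ell R}$$

*of this cube.*

**Proof:** An edge of length at most $\ell$ must join a terminal to a Steiner point, by Lemma 3(i). So an $\ell$-degenerate SMT in the cube has a *hinge*, by which we mean

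- a terminal $a_j$;
- a vertex $x$ that is either $a_j$ itself or a Steiner point joined to $a_j$ by an edge of length at most $\ell$;
- two further edges at $x$, whose leaving directions satisfy $-\frac12-\ell\le u_1^Tu_2\le-\frac12$.

The vertex $x$ is branching. Each of the two edges leads to a Steiner point or to another terminal, so both are longer than $4QR$. Let $S_1,S_2$ index the terminals beyond them. We call $(j,S_1,S_2)$ the *type* of the hinge.

Fix an SMT $T_0$ at the regular point. By Lemma 6(ii), Theorem 1 applies to $T_0$ and any SMT in the cube, with $\varepsilon=\varepsilon(t)$. By (5), the two edges of a hinge are not contracted. So $S_1$ and $S_2$ are sides of edges of $T_0$, and at most $16n^3$ types occur in the cube.

Fix one type that occurs. Let $E$ be the set of configurations in the cube having an SMT with a hinge of this type. It is semialgebraic, hence measurable. By (3) and Lemma 6(ii), each of $u_1,u_2$ varies by at most $n\varepsilon\le\frac1{20}$ over $E$.

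Take the pair $u_1,u_2$ of one member of $E$. Let $O_\theta$ be the rotation through $\theta$ in their plane that turns $u_1$ toward $u_2$. For this pair, the derivative of $u_2^TO_\theta u_1$ at $\theta=0$ is at least $0.86$. Consequently every pair that occurs in $E$ satisfies

$$u_2^TO_\theta u_1\ge-\tfrac12-\ell+\theta/2\qquad(0\le\theta\le0.1).\tag{8}$$

Let $\Phi_\theta$ replace $a_i$ by $a_j+O_\theta(a_i-a_j)$ for $i\in S_1$, and fix the other terminals. Since $j\notin S_1$, this is a volume-preserving flow on $\mathbb R^N$.

For $a\in E$, rotate the first edge of the hinge, and the whole branch beyond it, about $a_j$. Reconnect it to $x$ by a segment of length at most $2\ell$. This shows

$$f(\Phi_\theta a)\le f(a)+2\ell\qquad(\theta\in\mathbb R).\tag{9}$$

For $4\ell\le\theta\le0.1$, inequality (8) lets us apply Lemma 2 to the rotated network, with length $9R$ and with $\theta/4$ in place of $t$. We obtain

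$$f(\Phi_\theta a)\le f(a)+6\ell-R\theta^2/16.\tag{10}$$

Put $\gamma=12\sqrt{\ell/R}\ge4\ell$. For $\gamma\le\theta\le0.1$, (10) gives $f(\Phi_\theta a)\le f(a)-3\ell$. Then $\Phi_\theta a\notin E$, for otherwise (9) would fail at $\Phi_\theta a$ with the angle $-\theta$.

Let $\theta_0=\beta/(2N)\le0.1$. The sets $\Phi_{m\gamma}E$, for integers $m$ with $0\le m\gamma\le\theta_0$, are therefore disjoint. No terminal moves by more than $2\theta_0$, so they all lie in a cube of side $\beta(1+2/N)$. Hence $E$ fills at most a fraction

$$(1+2/N)^N\gamma/\theta_0\le15N\gamma/\beta$$

of the original cube. Sum over the types. ■

We turn to the proof of Theorem 2.

**Proof:** We obtain the statement with failure probability $5\eta+\Pr(\operatorname{diam}a>1)$. Replacing $\eta$ by $\eta/5$ only changes $C$. Choose the parameters in the following order.

1. Take $t_1$ admissible, with $N\phi\beta\le\eta$ for $\beta=t_1^2/\sqrt d$.
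2. Take $\ell\le R$ so that the fraction in Lemma 7 is at most $\eta$.
3. Take $t_2$ admissible, with $C_3n\varepsilon(t_2)<\ell$.
4. Take $\rho\le\min(t_2^2,\kappa^{-3})$, where $\kappa=C_0n^2/\ell^2$.

Each can be taken to be a fixed power of $\eta/(nd\phi)$.

Tile $\mathbb R^N$ with cubes of side $\beta$, and let $\bar p$ be the average of $p$ on each cube. By (6), averaging in one coordinate changes $p$ by at most $\phi\beta$ in $L^1$. These averaging operators are contractions, so $\|p-\bar p\|_{L^1}\le N\phi\beta\le\eta$.

By Lemma 7, the probability that $a$ is $t_1$-regular and has an $\ell$-degenerate SMT is then at most $2\eta$. Now use (7), and Lemma 6(i) for $t_1$ and for $t_2$. With the required probability, $a$ is $t_2$-regular and has no $\ell$-degenerate SMT.

Fix such an $a$ and an SMT $T$. All its edges are longer than $\ell$, and its terminals have degree 1 or 2. A terminal of degree 2 has $\|g_i\|^2<1-2\ell$, hence $\|g_i\|<1-\ell$.

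Let $\|a'-a\|_\infty\le\rho$, and let $T'$ be any $\rho$-minimal balanced tree for $a'$. By Lemma 6(ii), Theorem 1 applies with $\varepsilon=\varepsilon(t_2)$. No edge of $T$ is short enough to be contracted. So each vertex of $T$ corresponds to a connected set $X$ of vertices of $T'$, with the same number of leaving edges. We check that $|X|=1$.

**Case 1: a Steiner point.** At least $|X|+2$ edges leave $X$, and this number is 3. So $|X|=1$.

**Case 2: a terminal $a_i$.** If $a_i'$ has degree $k$ in $T'$, at least $|X|-1+k$ edges leave $X$. This number is at most 2. So $|X|>1$ requires $k=1$ and that $a_i$ has degree 2 in $T$. Then $\|g_i'\|=1$ and $\|g_i\|<1-\ell$, against $\|g_i-g_i'\|<\ell$.

Thus $T'$ has the topology of $T$. By Lemma 1, only one balanced tree for $a'$ has this topology. This proves (i), and the choice $a'=a$ shows that $T$ is unique. Statements (ii) and (iii) follow from Lemma 1, since $\kappa^2\le\rho^{-2/3}$. ■

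**Corollary 1** *Let $a$ arise from any configuration of diameter at most 1 by adding independent Gaussian noise of standard deviation $\sigma\le1$ to each coordinate. With probability at least $1-\eta$, the conclusions of Theorem 2 hold with $\rho=(\eta\sigma/(nd))^C$, for a larger absolute constant $C$.*

**Proof:** By Markov's inequality, $\operatorname{diam}a\le L=1+2\sqrt{2nd/\eta}$ with probability at least $1-\eta/2$. Apply Theorem 2 to $a/L$, with $\phi=L/\sigma$ and $\eta/2$. Newton's method commutes with this scaling. The proof of Lemma 1 bounds the error by $2^{-2^k}/\kappa$, and $\kappa\ge\phi\ge L$, so the error bound survives scaling back. ■

## 5 Properties

**Global re-optimization.** On the event of Theorem 2, the new SMT is found to accuracy $\epsilon$ in $O(nd^3\log\log(1/\epsilon))$ arithmetic operations. No other topology is examined. The nonsingularity of the Jacobian, which [18] derives from nondegeneracy assumptions, holds with a polynomial bound.

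**Precision.** On the same event, the SOCP of any tree topology either has an optimum that reduces to the SMT, or has a value above $f(a)+\rho$. So $O(\log(nd\phi/\eta))$ digits of the values suffice to select an optimal topology in an enumeration such as [15]. Letting $\eta\to0$ also shows that configurations with several SMTs have measure zero in every dimension.

**Moving terminals.** Let $h(\tau)$, $0\le\tau\le1$, be a fixed motion that is 1-Lipschitz in $\|\cdot\|_\infty$. Suppose $a+h(\tau)$ always has diameter at most 1. Condition (6) is invariant under translation, so the times at which the conclusion of Theorem 2 fails have expected measure at most $\eta$. At all other times together, at most $\lceil1/\rho\rceil$ topologies occur.

**Limits.** Some assumption on the old terminals is necessary. The corners of a square have two SMTs, and arbitrarily small displacements favor either one. The starting tree must be the global optimum of the old problem, and insertion or deletion of terminals is not covered. The exponent $C$ produced by the proof is large, and we have not tried to reduce it. We also leave open whether the total number of topology changes along a smoothed linear motion is polynomial.

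## References

[1] A. Abdesselam. The Grassmann–Berezin calculus and theorems of the matrix-tree type. *Adv. in Appl. Math.*, 33(1):51–70, 2004.

[2] M. Basok, D. Cherkashin, N. Rastegaev, and Y. Teplitskaya. On uniqueness in Steiner problem. arXiv:1809.01463.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35(4):855–881, 2006.

[4] Y. Chen, P. Goulart, and C. Jones. A warmstarting technique for general conic optimization in interior point methods. arXiv:2512.00693.

[5] D. Cherkashin, P. Prozorov, and Y. Teplitskaya. Universal Ahlfors–David regularity of Steiner trees. arXiv:2602.11294.

[6] H. Edelsbrunner and N. Strelkova. On the configuration space of Steiner minimal trees. arXiv:1906.06577.

[7] M. R. Garey, R. L. Graham, and D. S. Johnson. The complexity of computing Steiner minimal trees. *SIAM J. Appl. Math.*, 32(4):835–859, 1977.

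[8] E. N. Gilbert and H. O. Pollak. Steiner minimal trees. *SIAM J. Appl. Math.*, 16(1):1–29, 1968.

[9] A. O. Ivanov and A. A. Tuzhilin. Uniqueness of Steiner minimal trees on boundaries in general position. *Sb. Math.*, 197(9):1309–1340, 2006.

[10] X. Luo and A. Wächter. A quadratically convergent sequential programming method for second-order cone programs capable of warm starts. arXiv:2207.03082.

[11] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113, 1987.

[12] K. I. Oblakov. Non-existence of distinct codirected locally minimal trees on a plane. *Moscow Univ. Math. Bull.*, 64(2):62–66, 2009.

[13] J. M. Ortega and W. C. Rheinboldt. *Iterative solution of nonlinear equations in several variables*. Academic Press, New York, 1970.

[14] M. Rosenberg, M. Ye, and B. D. O. Anderson. Optimum adaptation of a Steiner network. arXiv:2604.21248.

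[15] W. D. Smith. How to find Steiner minimal trees in Euclidean $d$-space. *Algorithmica*, 7:137–177, 1992.

[16] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3):385–463, 2004.

[17] A. G. Thomason. Hamiltonian cycles and uniquely edge colourable graphs. *Ann. Discrete Math.*, 3:259–268, 1978.

[18] Y. Xia. An algorithm for perturbed second-order cone programs. AdvOl-Report No. 2004/17, McMaster University, 2004.

[19] G. Xue and Y. Ye. An efficient algorithm for minimizing a sum of Euclidean norms with applications. *SIAM J. Optim.*, 7(4):1017–1036, 1997.
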